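# The Discounted Markov Decision Problem with $n$ Actions Can Be Solved Exactly in $\tilde O\big(n^{2.388}\log\frac{n}{1-\gamma}\big)$ Expected Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an optimal policy of a Markov decision problem (MDP) with $n$ actions in total, arbitrary real data and discount rate $\gamma<1$ can be computed in $\tilde O(n^{2.388}\log\frac n{1-\gamma})$ expected arithmetic operations, or deterministically in $\tilde O(n^{2.572}\log\frac n{1-\gamma})$ operations. These exponents use the recent bound $9/4$ on the matrix multiplication exponent; with the older bound $2.372$ they are $2.466$ and $2.615$. When each state has a bounded number of actions, all published bounds that we know for this task have exponent at least $3.25$. The algorithm is an interior-point method that reaches the exact answer after $\tilde O(n\log\frac n{1-\gamma})$ rank-one updates, whatever the costs are. It also solves, with high probability, any linear program with $m$ equations and $n$ variables that has an optimal solution, given a bound $\kappa$ on the circuit imbalance of its matrix. This takes $\tilde O(mn^{2.388}\log(n\kappa))$ operations for arbitrary real right-hand side and objective.

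*Key words:* Markov decision problem; linear programming; interior-point method; strongly polynomial time; dynamic matrix inverse

## 1. Introduction

A discounted Markov decision problem (DMDP) has $m$ states and $n$ actions. The actions are partitioned into nonempty sets $\mathcal A_1,\dots,\mathcal A_m$, one for each state. Taking action $j$ costs $c_j$, and the next state is drawn from the $j$th column of a column-stochastic matrix $P\in\mathbf R^{m\times n}$. A *policy* $\pi$ selects one action in each state. It is optimal if, from every starting state, it minimizes the expected total cost discounted at rate $\gamma\in[0,1)$.

Let $E_{ij}=1$ if $j\in\mathcal A_i$ and $E_{ij}=0$ otherwise. Put $A=E-\gamma P$, and let $e$ be the all-ones vector. The DMDP is equivalent to the linear program (LP)

$$\text{minimize } c^Tx\quad\text{subject to}\quad Ax=b,\ x\ge 0, \tag{1}$$

with $b=e$. The policies are its feasible bases, and the optimal value vector $v^*$ is its dual optimal solution [17, 25].

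Approximating an LP with $n$ variables to accuracy $\epsilon$ now costs about $\log(1/\epsilon)$ matrix multiplications [6, 12]. This does not yield an optimal policy, because the amounts by which actions fail to be optimal can be arbitrarily small and can lie on $n-m$ unrelated scales. The fastest exact methods identify a non-optimal action on the largest remaining scale, discard it, and solve again. They may therefore need $m$ or more approximate solves.

We show that all the scales can be handled in one run of an interior-point method. Up to logarithmic factors, this run makes only as many changes to its linear system as an approximate solve to accuracy $((1-\gamma)/n)^{O(1)}$.

As in [25], we count additions, subtractions, multiplications, divisions and comparisons of real numbers. Randomized algorithms may also draw fair bits. We do not analyze bit lengths. We write $\tilde O(T)$ for $T(\log T)^{O(1)}$.

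The symbol $\omega\in(2,3]$ denotes any fixed number such that matrices of order $N$ can be multiplied in $O(N^\omega)$ operations. One may take $\omega=2.372$ [1], and by [15, 16] any $\omega>9/4$. Define

$$\mu=\frac1{4-\omega},\qquad \beta=1+3\mu-\mu^2. \tag{2}$$

As $\omega\downarrow 9/4$, we have $\beta\to117/49<2.388$ and $2+\mu\to18/7<2.572$.

## 2. Literature and Complexity

Ye [24] gave the first DMDP algorithm whose operation count depends only on $m$, $n$ and $\gamma$. It is a combinatorial interior-point algorithm (CIPA) related to that of Vavasis and Ye [23]. He then proved bounds of this kind for the simplex and policy-iteration methods [25]. Hansen, Miltersen and Zwick [11] and Scherrer [20] sharpened these bounds. The best published running times that we know are those of Graur, Sidford and Tu [10]. They reduce exact solution to $O(n)$ policy evaluations and approximate solves, or to $\tilde O(m)$ of each with randomization.

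The table gives the operation counts when every state has $k$ actions. Here $H=1/(1-\gamma)$, and powers of $\log(mk)$ and $\log H$ are omitted.

| Method | Operations |
|---|---|
| CIPA [24] | $m^4k^4$ |
| Simplex [25] | $m^4k^2H$ |
| Policy iteration [11, 20] | $(m^{\omega+1}k+m^3k^2)H$ |
| [10], deterministic | $\min\{(mk)^{\omega+1},\ m^{\omega+1}k+m^3k^2H\}$ |
| [10], randomized | $\min\{m(mk)^\omega,\ m^3k+m^{3.5},\ m^{\omega+1}+m^3k+m^{2.5}kH\}$ |
| **This paper, deterministic** | $(mk)^{2.572}$ |
| **This paper, randomized** | $(mk)^{2.388}$ |

The bounds of [10] were stated for $\omega\approx2.372$. Even with $\omega$ near $9/4$, every earlier entry has exponent at least $3.25$ in $m$. Our bounds are better when $k$ is bounded or a small power of $m$. For large $k$, the randomized bounds of [10] remain better. General LP is now known to be strongly polynomial, by a 2026 result of OpenAI, but the exponents are very large; see [14].

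For general LP, Tardos [21] and Vavasis and Ye [23] gave algorithms whose cost does not depend on $b$ and $c$. Dadush, Natura and Végh [8] obtained $O(mn^{\omega+1}\log n\,\log(\bar\chi_A+n))$ operations, where the condition number $\bar\chi_A$ is within a factor $n$ of the circuit imbalance. In Section 5 we replace $n^{\omega+1}$ by $n^\beta$, provided that the LP is solvable and a bound on the imbalance is given.

Our method uses several known ideas.

- Following centers of shrinking level sets is classical [18]. The artificial variable and the selective updating of weights go back to Karmarkar [13], and Vaidya [22] combined such updating with fast matrix multiplication.
- Eliminating a variable that has become small is the principle of [21, 23, 24].
- Dyadic inspection of coordinates, and their detection by random sketches, are used in approximate LP solvers [4, 9].
- The inverse is maintained as in Sankowski [19] and van den Brand, Nanongkai and Saranurak [5]. All quantities are embedded in one matrix as in [3].

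The new part is the way progress is measured. The usual analysis counts reductions of the duality gap, and an exact solution may need an unbounded number of them. We instead raise the *barrier value* by a nearly fixed amount in each step, and freeze variables when they become small. The barrier then has a bounded range, independent of $c$.

Because the feasible sets are nested, a perturbed form of Bregman's Pythagorean inequality [2] applies. It bounds the squared movement during $k$ steps by a multiple of $k$, where the triangle inequality would give $k^2$. As a result, each step needs to change and read only polylogarithmically many matrix entries on average.

## 3. Preliminaries and Formulations

### 3.1 DMDP properties

Let $s^*=c-A^Tv^*\ge0$, and call action $j$ *optimal* if $s_j^*=0$. Every state has an optimal action, and a policy is optimal exactly when all its actions are [17, 25].

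**Lemma 3.1.** *In a DMDP:*

1. *$A_\pi^{-1}b'\ge b'$ for every policy $\pi$ and every $b'\ge0$;*
2. *$e^TA=(1-\gamma)e^T$;*
3. *problem (1) has a feasible point with all entries at least $1/n$.*

*Proof.* The first statement follows from $A_\pi^{-1}=\sum_{t\ge0}(\gamma P_\pi)^t$, and the second from $e^TP=e^T$. For the third, choose for each action a policy containing it, and average the $n$ basic solutions. ∎

### 3.2 The input of the method

The method takes a matrix $A\in\mathbf R^{m\times n}$ of rank $m$, a vector $b$, objectives $c^1,\dots,c^p$, and a threshold $\delta>0$. A *minimizer* always means a lexicographic minimizer of these objectives. For a DMDP, $p=1$. Write $\mathcal P(b)=\{x\ge0:Ax=b\}$ and $N=n+1$. We assume:

- **(A1)** There is a vector $y$ with $y^TA=e^T$, and $M=y^Tb$ is known.
- **(A2)** Some point of $\mathcal P(b)$ has all entries greater than $2N\delta$.

Put $\Gamma=M/N$; by (A2), $\Gamma>\delta$. Add a variable $x_0$ with column

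$$a_0=b/\Gamma-Ae,$$

and call the enlarged matrix $\hat A$. Then $\hat A(\Gamma e)=b$. Since $y^Ta_0=1$, the entries of every solution of $\hat Ax=b$ sum to $M$. Extend the objectives by zero in coordinate $0$, and put the objective $(c^0)^Tx=x_0$ at the head of the list.

For $w>0$, the second-order Taylor polynomial of $-\log x$ at $w$ is

$$q(x;w)=-\log w-u+u^2/2,\qquad u=x/w-1.$$

Its negative derivative is $z=(1-u)/w$. If $|u|\le1/3$, then

$$x>0,\quad z>0,\quad xz=1-u^2,\quad |q(x;w)+\log x|\le |u|^3/2. \tag{3}$$

For a positive integer $L$, put

$$\eta=\frac1{500L^3},\qquad \zeta=\frac\eta{5L},\qquad \theta=L\eta^3,$$

so that $\zeta^2=20\theta$. We choose $L=O(\log N+\log\log(6\Gamma/\delta))$ such that

$$2^L-1>N\log(6\Gamma/\delta)/\theta. \tag{4}$$

This is possible because $1/\theta=O(L^8)$.

### 3.3 The method

The method maintains:

- positive weights $w_0,\dots,w_n$;
- an affine set $X$, consisting of the solutions of $\hat Ax=b$ in which certain *frozen* variables have prescribed values;
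- a current objective $c$ from the list, and a level $f$;
- queues of variables, numbered $0,\dots,L-1$.

The iterate is the unique minimum point of the quadratic function

$$Q(x)=\sum_{j=0}^n q(x_j;w_j)\qquad\text{on}\qquad F=\{x\in X:c^Tx\le f\}.$$

We denote the minimum value by $J$. Nonnegativity is not imposed; we will prove that it holds.

Initially $w=\Gamma e$, nothing is frozen, $c=c^0$, $f=+\infty$, and the queues are empty. The initial iterate is $\Gamma e$, because the gradient of $Q$ there is a multiple of $e$. Step $t=1,2,\dots$ has four parts.

1. **Serve.** Remove one index from each nonempty queue. For each such index $j$, set $w_j$ equal to the $j$th entry of the iterate at the start of the step. If this value is at most $\delta$, freeze $x_j$ at this value, unless it is frozen already.
2. **Change objective.** While $c$ is constant on $X$, pass to the next objective and set $f=+\infty$. If no objective remains, stop and output the iterate from the start of the step.
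3. **Advance.** Lower $f$ so that the minimum of $Q$ on $F$ rises by an amount between $2\theta$ and $3\theta$.
4. **Inspect.** Let $x(t)$ be the new iterate, and put $u_j(t)=x_j(t)/w_j-1$. For each $\ell<L$ such that $2^\ell$ divides $t$, put into queue $\ell$ every index $j$ that was not served in the last $2^\ell$ steps and satisfies
$$|u_j(t)-u_j(t-2^\ell)|>\zeta.$$

The advance has a simple form. The minimum point of $Q(x)+\tau c^Tx$ on $X$ is an affine function $\bar x-\tau g$ of $\tau$. Put

$$G=c^Tg=\sum_jg_j^2/w_j^2.$$

This number is zero exactly when $c$ is constant on $X$. Otherwise the minimum point on $F$ corresponds to $\tau=\max\{0,(c^T\bar x-f)/G\}$, and its value is $Q(\bar x)+\tau^2G/2$. We choose $\tau'>\tau$ with

$$2\theta\le(\tau'^2-\tau^2)G/2\le3\theta \tag{5}$$

and set $f=c^T\bar x-\tau'G$. If freezing has made $G$ tiny, then $\tau'$ is correspondingly large. In this way a single step crosses any gap between scales of the costs.

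## 4. Subcubic Complexity

### 4.1 The number of steps

Let $Q_t,F_t,J_t,w(t)$ be the data after step $t$, and put $z(t)=-\nabla Q_t(x(t))$.

The sets $F_t$ are nested. Freezing and advancing only shrink $F$. When an objective is dropped, it is constant on the new $X$. That set contains $x(t-1)$, so the dropped inequality holds throughout it. The optimality of $x(s)$ therefore gives

$$z(s)^T(x'-x(s))\le0\qquad\text{for all }x'\in F_s, \tag{6}$$

and in particular for all later iterates.

**Lemma 4.1.** *Suppose that $\|u(t-1)\|_\infty\le\eta$ and step $t$ is completed. Then*

$$\theta\le J_t-J_{t-1}\le4\theta,\qquad \sum_j\left(\frac{x_j(t)-x_j(t-1)}{w_j(t)}\right)^2\le\zeta^2.$$

*Proof.* Write $x,u,z,w$ for the vectors at time $t-1$, and $w'=w(t)$. Let $F'$ be the feasible set just before the advance, so that $x\in F'\subseteq F_{t-1}$. For $x'\in F'$, put $d_j=(x_j'-x_j)/w_j'$. By (6),

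$$Q_t(x')-J_{t-1}\ge\sum_j\Big[q(x_j';w_j')-q(x_j;w_j)+z_j(x_j'-x_j)\Big].$$

If $j$ was not served, its term equals $d_j^2/2$. If $j$ was served, then $w_j'=x_j$. By (3), its term is

$$-\log x_j-q(x_j;w_j)-u_j^2d_j+\frac{d_j^2}2\ \ge\ -\frac{\eta^3}2-\eta^4+\frac{d_j^2}4\ \ge\ -\eta^3+\frac{d_j^2}4.$$

At most $L$ indices were served, so

$$Q_t(x')\ge J_{t-1}-\theta+\|d\|_2^2/4. \tag{7}$$

Also $Q_t(x)\le J_{t-1}+\theta$ by (3). Thus the minimum of $Q_t$ on $F'$ is within $\theta$ of $J_{t-1}$, and the advance gives the first claim. Taking $x'=x(t)$ in (7) gives $\|d\|_2^2\le20\theta=\zeta^2$. ∎

The next lemma is the key estimate. It holds however far the served variables have moved.

**Lemma 4.2.** *Suppose that $\|u(r)\|_\infty\le\eta$ for all $r\le t$, and let $s<t$. Let $U$ be the set of indices not served in steps $s+1,\dots,t$. Then*

$$\sum_{j\in U}(u_j(t)-u_j(s))^2\le12\,\theta\,(t-s).$$

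*Consequently, every inspection up to step $t$ puts at most $2^\ell$ indices into queue $\ell$. They are served within the next $2^\ell$ steps, unless the method stops first.*

*Proof.* By Lemma 4.1 and (6),

$$4\theta(t-s)\ge\sum_j\Big[q(x_j(t);w_j(t))-q(x_j(s);w_j(s))+z_j(s)(x_j(t)-x_j(s))\Big].$$

For $j\in U$, the term equals $(u_j(t)-u_j(s))^2/2$. For $j\notin U$, put $\rho=x_j(t)/x_j(s)>0$ and $a=u_j(s)^2$. By (3), the term is at least

$$-\eta^3-\log\rho+(1-a)(\rho-1)\ \ge\ -\eta^3+\log(1-a)+a\ \ge\ -2\eta^3.$$

The middle expression is the minimum over $\rho$, attained at $\rho=1/(1-a)$. There are at most $L(t-s)$ indices outside $U$, which proves the inequality.

An inspection at level $\ell$ therefore selects at most $12\theta\,2^\ell/\zeta^2<2^\ell$ indices. One is removed in each step, so the queue is empty before its next inspection. ∎

**Lemma 4.3.** *If step $t<2^L$ is completed, then $\|u(t)\|_\infty\le\eta$.*

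*Proof.* We use induction, starting from $u(0)=0$. By the induction hypothesis, Lemma 4.1 applies through step $t$ and Lemma 4.2 through step $t-1$.

Fix $j$. Let $s\le t$ be the last step in which $j$ was served, with $s=0$ if there is none. Lemma 4.1 gives $|u_j(s)|\le\zeta$, so we may assume $s<t$. The same lemma gives $|u_j(t)-u_j(t-1)|\le\zeta$.

Call an interval $(a,a+2^\ell]$ *settled* if $2^\ell$ divides $a$, $a\ge s$, and $a+2^{\ell+1}\le t$. Across a settled interval, $u_j$ changes by at most $\zeta$. Otherwise $j$ would have been queued at its end and served by step $t$, contrary to the choice of $s$.

The maximal settled intervals partition $(s,t-1]$. At most three of them have a given length $2^\ell$. Indeed, the dyadic parent of such an interval is not settled, for one of two reasons:

- The parent starts before $s$. This happens for at most one of the intervals.
- The parent ends too close to $t$. Then $t-4\cdot2^\ell<a\le t-2\cdot2^\ell$, which allows at most two values of $a$.

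Hence $|u_j(t)|\le(3L+2)\zeta\le\eta$. ∎

These lemmas bound the number of steps. They also show that each freezing is safe in the following sense.

**Theorem 4.1.** *Under (A1) and (A2), the method stops after $O(NL^8\log(6\Gamma/\delta))$ steps. Let $\hat x$ be its output, and let $j_0,j_1,\dots,j_r$ be the frozen indices in order of freezing. Then $j_0=0$, and every frozen entry of $\hat x$ lies in $(0,\delta]$. Define*

$$\mathcal P_i=\{x\in\mathcal P(b-\hat x_0a_0):\ x_{j_h}=\hat x_{j_h}\text{ for }1\le h\le i\}.$$

*Then:*

1. *for $1\le i\le r$, every minimizer over $\mathcal P_{i-1}$ has $x_{j_i}\le2N\delta$;*
2. *$(\hat x_1,\dots,\hat x_n)\in\mathcal P_r$, and all the objectives are constant on $\mathcal P_r$.*

*Proof.* An unfrozen variable always has weight greater than $\delta$. By Lemma 4.3, all entries of $x(t)$, including the frozen ones, are therefore at least $\delta/2$ for $t<2^L$. Since $J_0=-N\log\Gamma$, Lemma 4.1 and (3) give

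$$t\theta\le J_t-J_0\le N\log(2\Gamma/\delta)+N\le N\log(6\Gamma/\delta).$$

By (4), step $2^L-1$ is never completed, and the bound on the number of steps follows. Statement 2 follows from the stopping rule.

Suppose that $j$ is frozen in step $t$, and write $x=x(t-1)$ and $z=z(t-1)$. By (3) and (6), every nonnegative $x'\in F_{t-1}$ satisfies $z_jx_j'\le z^Tx'\le z^Tx\le N$. Thus

$$x_j'\le Nx_j/(1-\eta^2)\le2N\delta. \tag{8}$$

Before the first freezing, $X$ contains both $\Gamma e$ and the point of (A2) extended by $x_0=0$. So the current objective is still $c^0$, the method cannot stop, and the latter point lies in $F$. By (8), the first frozen index must be $0$.

Now let $j=j_i$ with $i\ge1$. Let $x'$ be a minimizer over $\mathcal P_{i-1}$, extended by $\hat x_0$. The point $x$ is also feasible for that problem, since it is positive and agrees with all values frozen through step $t$. Consider the objective that is current at time $t-1$. All earlier objectives agree at $x$ and $x'$, so this one is no larger at $x'$ than at $x$. Hence $x'\in F_{t-1}$, and (8) gives statement 1. ∎

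### 4.2 The cost of a step

The following is an amortized form of the data structures of [19, 5]. We include a proof to obtain the dependence on $\omega$.

**Lemma 4.4.** *Let a real matrix $B$ of order $\nu$ undergo changes of single entries, remaining nonsingular throughout. After $O(\nu^\omega)$ preprocessing, either of the following can be supported deterministically:*

1. *changes, and queries for an entry of $B^{-1}$, in $O(\nu^{\beta-1})$ amortized operations each;*
2. *changes, and queries for a column of $B^{-1}$, in $O(\nu^{1+\mu})$ amortized operations each.*

*Proof.* Suppose that a run of changes has lists of row and column indices $I$ and $K$, and nonzero increments forming a diagonal matrix $\Lambda$. By the Woodbury identity, it turns an inverse $C$ into

$$C-C_{\cdot I}(\Lambda^{-1}+C_{KI})^{-1}C_{K\cdot}.$$

Fix $1\le a'\le a\le\nu$. We store three things:

- an old inverse $C_0$;
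- a more recent inverse in the form $C_1=C_0-(C_0)_{\cdot I}R$, with $|I|=O(a)$;
- the matrix $Z=(\Lambda^{-1}+(C_1)_{K'I'})^{-1}$ for the at most $a'$ changes made since $C_1$.

An entry of $C_1$ costs $O(a)$ operations, so an entry of $B^{-1}$ costs $O(aa')$. A change adds one row and one column to $Z^{-1}$, so $Z$ can also be updated in $O(aa')$ operations.

After $a'$ changes, compute $R'=Z(C_1)_{K'\cdot}$. Append $I'$ to $I$, and replace $R$ by $R-R_{\cdot I'}R'$ stacked on $R'$. This brings $C_1$ up to date in $O(\nu a\,a'^{\,\omega-2})$ operations. When $|I|$ reaches $a$, multiply out $C_1$ in $O(\nu^2a^{\omega-2})$ operations and make it the new $C_0$.

The amortized cost is

$$O(aa'+\nu a\,a'^{\,\omega-3}+\nu^2a^{\omega-3}).$$

For statement 1, take $a'=\lceil\nu^\mu\rceil$ and $a=\lceil\nu^{\mu(2-\mu)}\rceil$. For statement 2, take $a'=1$ and $a=\lceil\nu^\mu\rceil$; a column then costs $O(\nu a)$. ∎

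**Theorem 4.2.** *Assume (A1) and (A2), and put $\nu=n+p$. The method can be carried out deterministically in $\tilde O(\nu^{2+\mu}\log(M/\delta))$ operations. It can be carried out in $\tilde O(\nu^\beta\log(M/\delta))$ operations with failure probability at most $\nu^{-2}$.*

*Proof.* Let $T=\tilde O(n\log(M/\delta))$ be the bound on the number of steps.

*One linear system.* Set $D_{jj}=w_j^2$ and $h_j=2w_j$ for unfrozen $j$. For frozen $j$, set $D_{jj}=0$ and let $h_j$ be the frozen value. Consider the system, with $D$ diagonal,

$$x+Ds=\alpha h,\qquad s+\hat A^Ty=\sum_{i=0}^p\tau_ic^i,\qquad \hat Ax=\alpha b. \tag{9}$$

For $\alpha=1$, these are the optimality conditions for minimizing $Q(x)+\sum_i\tau_i(c^i)^Tx$ on $X$.

Let $S$ be a fixed $N\times N$ matrix, chosen below. Add variables and equations defining $r_j=x_j/w_j$, the entries of $Sr$, and the values $(c^i)^Tx$. Treat $\alpha,\tau_0,\dots,\tau_p$ as variables too, each with an equation prescribing its value. This gives a square matrix $B$ of order $O(\nu)$. It is nonsingular provided that the columns of $\hat A$ with $D_{jj}>0$ have rank $m$.

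The columns of $B^{-1}$ belonging to $\alpha$ and to the current $\tau_i$ contain $\bar x$, $-g$, $c^T\bar x$ and $-G$. Each entry of $x(t)$, $r(t)=u(t)+e$ or $Sr(t)$ is a known combination of two entries of $B^{-1}$. Serving a variable changes $O(1)$ entries of $B$.

To preserve the rank condition, we process freezings one at a time. Before freezing $x_j$, we test whether it is already constant on $X$. This holds exactly when its response in (9) to the objective $x_j$ is zero, and that response is one entry of $B^{-1}$. If $x_j$ is constant, the new constraint is redundant, and we keep the unfrozen formulas for $j$ in (9). If it is not, column $j$ is spanned by the other columns with positive diagonal entries in $D$, so the rank condition survives.

*The deterministic version.* Take $S=0$ and apply Lemma 4.4(2). There are $O(LT+p)$ changes and queries. All iterates are explicit, so the inspections can be done directly.

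For the advance, the admissible increments $\tau'-\tau$ in (5) form an interval whose endpoints have ratio at least $\sqrt{3/2}$. Both endpoints are within a constant factor of

$$\min\{\theta/(\tau G),\ \sqrt{\theta/G}\},$$

where the first term is infinite if $\tau=0$. So bisection finds an admissible increment once $\sqrt G$ is known within a factor two. From any estimate within a factor $\Theta$, binary search on the exponent achieves this in $O(\log\log\Theta)$ operations, using repeated squares of $2$. Here $\max_j|g_j/w_j|$ is an estimate within a factor $\sqrt N$. This proves the first bound.

*Randomized advances.* Now apply Lemma 4.4(1). We need to estimate $\sqrt G$ without reading all of $g$. Let $v$ be the orthogonal projection of $c$ onto the direction space of $X$. The number $\sqrt G$ is the maximum of $c^Td$ over directions $d$ of $X$ with $\sum_jd_j^2/w_j^2\le1$. Since $\delta/2\le w_j\le M$,

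$$(\delta/2)\|v\|_2\le\sqrt G\le M\|v\|_2.$$

The vector $v$ depends only on the objective and the set of frozen indices. It therefore has at most $2^N(p+1)$ possible values.

Draw $\sigma$ once, uniformly from $\{1,\dots,Y\}^N$. For a fixed $v\ne0$, condition on all entries of $\sigma$ except the one where $|v_j|$ is largest. This shows that $|\sigma^Tv|<\|v\|_\infty/2$ has probability at most $1/Y$. For a suitable power of two $Y=2^{O(\nu)}$, with probability at least $1-\nu^{-2}/2$ every possible $v$ satisfies

$$\|v\|_\infty/2\le|\sigma^Tv|\le NY\|v\|_\infty.$$

Drawing $\sigma$ costs $O(\nu^2)$ operations. A second copy of (9), with the positive entries of $D$ replaced by $1$ and an extra variable $\sigma^Tx$, returns $-\sigma^Tv$ in one query. The number $M|\sigma^Tv|$ estimates $\sqrt G$ within a factor $2^{O(\nu)}M/\delta$, which suffices for the search above.

*Randomized inspections.* Let $S$ have independent uniform $\pm1$ entries, independent of $\sigma$. We keep a time-stamped history of each memory cell, so earlier versions of $B^{-1}$ can be queried with logarithmic overhead.

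Consider an inspection with $k=2^\ell$, and put $\Delta=u(t)-u(t-k)$. At most $Lk$ indices were served in this interval, and each has $|\Delta_j|\le2\eta$. By Lemma 4.2,

$$\|\Delta\|_2^2\le12\theta k+4\eta^2Lk\le5\eta^2Lk=125L^3k\,\zeta^2. \tag{10}$$

Take an integer $\lambda=\Theta(\log(\nu T))$ with a sufficiently large constant, and put $K=2250\lambda L^3k$. If $K\ge N$, query all entries of $\Delta$. Otherwise let $S_K$ be the first $K$ rows of $S$, query $S_K\Delta$, and compute

$$\tilde\Delta=S_K^TS_K\Delta/K.$$

Suppose that $\Delta$ is independent of $S$. Conditioned on column $j$ of $S$, the error $\tilde\Delta_j-\Delta_j$ is a linear combination of independent signs. Its squared coefficients sum to at most $\|\Delta\|_2^2/K$. By Hoeffding's inequality and (10),

$$\Pr\big(|\tilde\Delta_j-\Delta_j|>\zeta/3\big)\le2\exp(-\lambda).$$

When no such error occurs, the indices with $|\tilde\Delta_j|>2\zeta/3$ include all those with $|\Delta_j|>\zeta$. Each has $|\Delta_j|>\zeta/3$, so by (10) there are $O(L^3k)$ of them. We query their exact values at both times, and queue precisely the indices required by the method, in increasing order.

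To justify the independence, fix a successful $\sigma$ and consider the run in which all inspections are exact. That run does not depend on $S$. A union bound over its at most $2T$ inspections shows that all its estimates are accurate with probability at least $1-\nu^{-2}/2$. On this event the actual run coincides with it.

An inspection at level $\ell$ uses $O(K)$ queries and $O(NK)$ further operations, and it occurs once in $2^\ell$ steps. A step therefore uses, on average, $O(\lambda L^4)$ changes and queries and $O(\lambda L^4N)$ further operations. Since $\beta-1>1$ and $\beta\ge\omega$, the second bound follows. A run is aborted if it exceeds this bound or attempts to divide by zero. ∎

### 4.3 The Markov decision problem

We can now prove the main result.

**Theorem 4.3.** *For a DMDP with $n$ actions, arbitrary real data and discount rate $\gamma<1$, an optimal policy and the vector $v^*$ can be computed in*

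$$\tilde O\Big(n^\beta\log\frac n{1-\gamma}\Big)$$

*expected arithmetic operations by an algorithm whose output is always correct. They can be computed deterministically in $\tilde O(n^{2+\mu}\log\frac n{1-\gamma})$ operations. Here $\mu$ and $\beta$ are given by (2).*

*Proof.* Take $\delta=1/(8N^2)$. By Lemma 3.1, (A1) holds with $M=m/(1-\gamma)$, and (A2) holds. Also $\log(M/\delta)=O(\log\frac n{1-\gamma})$.

Use the notation of Theorem 4.1, and let $R_i$ be the set of actions other than $j_1,\dots,j_i$. On $\mathcal P_i$, the variables in $R_i$ have right-hand side

$$b^i=e-\hat x_0a_0-\sum_{h=1}^i\hat x_{j_h}A_{j_h}.$$

The entries of $a_0$ have absolute value at most $2N$, and those of $A$ at most $1$. Hence $b^i\ge(1-3N\delta)e\ge e/2$. Moreover, on $\mathcal P_i$ the cost differs by a constant from $\sum_{j\in R_i}s_j^*x_j$.

We claim that each $R_i$ contains all optimal actions. This holds for $i=0$. Suppose that it holds for some $i<r$, and let $j$ be an optimal action. Choose an optimal policy $\pi\subseteq R_i$ containing $j$. Setting $x_\pi=A_\pi^{-1}b^i$ and the other variables in $R_i$ to zero gives a minimizer over $\mathcal P_i$. By Lemma 3.1, it has $x_j\ge1/2>2N\delta$. Theorem 4.1(1) then shows that $j_{i+1}\ne j$, proving the claim.

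In the same way, every policy $\pi\subseteq R_r$ gives a point of $\mathcal P_r$ with $x_\pi>0$. The cost is constant on $\mathcal P_r$, so $s_\pi^*=0$. Thus $R_r$ is exactly the set of optimal actions.

Choose any policy $\pi\subseteq R_r$ and solve $A_\pi^Tv=c_\pi$. In the randomized version, check that $A^Tv\le c$, and restart if the run or the check fails. These final computations take $O(m^\omega+mn)$ operations, and the expected number of runs is $O(1)$. Theorem 4.2 completes the proof. ∎

## 5. Extensions and Remarks

Theorems 4.1 and 4.2 do not use the Markov structure. We now apply them to a general problem (1), with $A$ of rank $m$.

An *elementary vector* is a nonzero vector of $\ker A$ with minimal support. The *circuit imbalance* of $A$ is the largest ratio $|g_i/g_j|$ of nonzero entries of such a vector. Let $\kappa\ge1$ be an upper bound on it. We use the standard fact that every $x\in\ker A$ is a *conformal* sum of elementary vectors: each nonzero entry of each summand has the sign of the corresponding entry of $x$.

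The following is the usual proximity argument [7, 8], stated for lexicographic objectives.

**Lemma 5.1.** *Let $\Omega$ and $\Omega'$ be obtained from $Ax=b$ by restricting each $x_j$ to closed intervals $I_j$ and $I_j'$, respectively. Let $x'$ be a minimizer over $\Omega'$, and suppose that $\Omega$ has a minimizer. Then it has one, $x$, with*

$$\|x-x'\|_\infty\le\kappa\sum_j\big(\operatorname{dist}(x_j,I_j')+\operatorname{dist}(x_j',I_j)\big).$$

*Proof.* Choose the minimizer $x$ nearest to $x'$ in the $1$-norm, and decompose $x-x'$ conformally. Let $g$ be a summand.

Suppose that $x'+\epsilon g\in\Omega'$ and $x-\epsilon g\in\Omega$ for small $\epsilon>0$. Then the vector of objective values of $g$ is lexicographically nonnegative, so $x-\epsilon g$ is a nearer minimizer. This is a contradiction.

Hence the support of $g$ contains an index $j$ at which one of $x_j,x_j'$ is an endpoint of its own interval and the other lies beyond that endpoint. At such an index, $|x_j-x_j'|$ equals one of the two distances in the statement. Since $\|g\|_\infty\le\kappa|g_j|$, summing over the decomposition proves the bound. ∎

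**Lemma 5.2.** *Suppose that $\mathcal P(b)$ has a unique minimizer $x^*$, that $b\ne0$, and that $\kappa$ is given. Put $d=A^T(AA^T)^{-1}b$. For $0<\epsilon\le1$, one run of the method, with $2n$ variables and $\log(M/\delta)=O(\log(2n\kappa/\epsilon))$, yields a vector $\tilde x$ with*

$$\|\tilde x-x^*\|_\infty\le\epsilon\|d\|_\infty.$$

*Proof.* Scale $b$ so that $\|d\|_\infty=1$. Since $x^*$ exists, no nonnegative vector in $\ker A$ is an improving direction. So $d$ is a minimizer over $\{Ax=b,\ x\ge d\}$. Lemma 5.1 gives $\|x^*-d\|_\infty\le\kappa\|d\|_1$. Thus $x^*\le Ue$ with $U=2n\kappa$.

Put $\rho=\epsilon/(5n\kappa)$. Apply the method to

$$A\xi=b+\rho Ae,\qquad \xi+\bar\xi=(U+2\rho)e,\qquad \xi,\bar\xi\ge0,$$

with the objectives acting on $\xi$, with $N=2n+1$, and with $\delta=\rho/(3N)$. Assumption (A1) holds with $M=n(U+2\rho)$. Assumption (A2) holds at the point $\xi^\circ$ given by $\xi=x^*+\rho e$.

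Write this system as $\tilde A(\xi,\bar\xi)=\tilde b$. The frozen artificial variable contributes

$$\hat x_0a_0=\tilde A(o,\bar o),\qquad\text{where}\quad (o,\bar o)=\hat x_0(\xi^\circ/\Gamma-e).$$

All entries of $(o,\bar o)$ have absolute value at most $N\delta\le\rho$. The substitution $x=\xi+o-\rho e$ maps $\mathcal P_0$ onto

$$\Omega_0=\{x:\ Ax=b,\ -\rho+o_j\le x_j\le U+\rho-\bar o_j\text{ for all }j\}.$$

It maps each $\mathcal P_i$ onto a set $\Omega_i$, obtained from $\Omega_{i-1}$ by fixing one coordinate.

By Theorem 4.1, the output corresponds to a minimizer over $\Omega_r$. By the same theorem, every minimizer over $\Omega_{i-1}$ is within $2N\delta\le\rho$ of the fixed value in the newly fixed coordinate. Applying Lemma 5.1 for $i=r,\dots,1$ gives a minimizer over $\Omega_0$ within distance $r\kappa\rho\le2n\kappa\rho$ of the image of the output.

Apply the lemma once more, with the intervals $[0,U]$. This moves the point by at most $2n\kappa\rho$ and must end at $x^*$. So the vector $\tilde x=\xi-\rho e$, evaluated at the output, has error at most $4n\kappa\rho+\rho\le\epsilon$. ∎

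Lemma 5.2 bounds the distance to the exact optimizer, at a cost independent of the objective. A bound on the error in the objective value would not give this. The lemma can therefore serve as the inner routine in Tardos's scheme [21].

**Theorem 5.1.** *Suppose that (1) has an optimal solution and that $\kappa$ is given. For arbitrary real $b$ and $c$, an optimal solution can be computed in $\tilde O(mn^\beta\log(n\kappa))$ operations with probability at least $1-1/n$. It can be computed deterministically in $\tilde O(mn^{2+\mu}\log(n\kappa))$ operations.*

*Proof.* Use the objectives $c^Tx,x_1,\dots,x_n$. They have a unique minimizer $x^*$. If $b=0$, uniqueness forces $x^*=0$.

Otherwise apply Lemma 5.2 with $\epsilon=1/(3n)$. Since $d$ is the minimum-norm solution of $Ax=b$, we have $\|x^*\|_\infty\ge\|d\|_\infty/n$. The largest entry of $\tilde x$ therefore has an index $j$ with $x_j^*>0$.

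By convexity, $x^*$ remains the unique minimizer when the constraint $x_j\ge0$ is removed. Column $j$ is nonzero, since otherwise $x_j^*$ could be moved in both directions, contradicting uniqueness. Use one equation to eliminate $x_j$ from the constraints and the objectives.

The new matrix has rank $m-1$, and its kernel is a coordinate projection of $\ker A$. By conformal decomposition, its elementary vectors are projections of elementary vectors of $A$. Thus $\kappa$ remains a valid bound.

After at most $m$ such rounds, back substitution recovers $x^*$. Theorem 4.2 gives the cost, and each round fails with probability at most $n^{-2}$. ∎

When only the objective is unrestricted, the factor $m$ disappears.

**Corollary 5.1.** *Suppose that (1) has an optimal solution, that $A$ and $b$ are integral, and that a bound $\Delta$ on the absolute subdeterminants of $A$ is given. For arbitrary real $c$, an optimal solution can be computed with probability at least $1-1/n$ in*

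$$\tilde O\big(n^\beta\log(n\Delta(1+\|b\|_\infty))\big)$$

*operations.*

*Proof.* Define $x^*$ as above, and assume $b\ne0$. The point $x^*$ is a vertex. By Cramer's rule, we may take $\kappa=\Delta$, every positive entry of $x^*$ is at least $1/\Delta$, and $\|d\|_\infty\le\|x^*\|_2\le n\Delta\|b\|_1$. One application of Lemma 5.2, with absolute error at most $1/(3\Delta)$, identifies the support of $x^*$. One linear system then gives $x^*$. ∎

The logarithmic factors and constants in our bounds are large, and we make no claim of practical efficiency. The exponents come entirely from Lemma 4.4, so faster dynamic inverses improve them directly. For example, the rectangular-multiplication version of Lemma 4.4(2) costs $O(\nu^{1.529})$ per change or query [19, 5]. It lowers our deterministic exponent to $2.529$.

Three questions remain open. Can the exponent in Theorem 4.3 be lowered to $\omega$ while keeping the logarithmic dependence on $1/(1-\gamma)$? Can the factor $m$ be removed from Theorem 5.1? Can the dependence on $\gamma$ be removed while keeping a small exponent?
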